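# Sample Average Approximation for Stochastic Monotone Variational Inequalities: $\widetilde O(d/n)$-type Gap Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic convex optimization, every empirical minimizer generalizes well before the empirical risk converges uniformly. For empirical *equilibria*, the best general guarantee we know of is still the uniform convergence rate $\widetilde O(\sqrt{d/n})$, where $d$ is the dimension and $n$ is the sample size. We show that equilibria also beat this rate. First, if the random operator is monotone and Lipschitz on $\mathbb R^d$, every solution of the empirical variational inequality has population gap $\widetilde O(d/n+d^{2/5}/n^{3/5}+1/\sqrt n)$. Second, we prove an $\Omega(d/n+1/\sqrt n)$ lower bound. Thus the sample complexity is $\widetilde\Theta(d/\varepsilon)$ whenever $d\ge\varepsilon^{-2}$. Third, if the operator has a first-order expansion with quadratic remainder at one population solution, the middle term disappears and the bound is tight in all regimes. Finally, if monotonicity holds only on the feasible set, the rate $\sqrt{d/n}$ cannot be improved, even for smooth convex-concave games. The main tool is a Khintchine-type inequality for nonlinear monotone operators.

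**Keywords:** Sample Average Approximation, Variational Inequality, Saddle-Point Problem, Sample Complexity

## 1. Introduction

Adversarial training, policy evaluation and learning in games all ask for an equilibrium of a system that is known only through samples. A common formulation is the stochastic variational inequality (VI): find $w_*$ in a convex set $\mathcal W\subset\mathbb R^d$ such that
$$
\langle G(w_*),w_*-u\rangle\le 0\quad\forall u\in\mathcal W,\qquad G(w)=\mathrm E_{g\sim\mathbb P}[g(w)].\tag{1}
$$
We study the monotone case, in which $\langle g(w)-g(w'),w-w'\rangle\ge0$. Taking $g=\nabla f$ with $f$ convex gives stochastic convex optimization (SCO). Taking $g=(\nabla_xf,-\nabla_yf)$ with $f$ convex-concave gives a stochastic saddle-point problem.

Problem (1) is usually solved by stochastic approximation (SA) or by sample average approximation (SAA), the analogue of empirical risk minimization (ERM). In SAA, we draw $g_1,\dots,g_n$ independently from $\mathbb P$ and solve (1) with $G$ replaced by $\widehat G=\frac1n\sum_i g_i$. Any solution $\widehat w$ is called an empirical solution. Its quality is measured by
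$$
\mathrm{Gap}(w)=\max_{u\in\mathcal W}\ \langle G(w),w-u\rangle ,
$$
which upper bounds the excess risk in SCO and the duality gap in saddle-point problems. The *sample complexity of SAA* is the sample size needed so that, with probability at least $3/4$, every empirical solution has gap at most $\varepsilon$.

Uniform convergence of $\widehat G$ to $G$ gives sample complexity $\widetilde O(d/\varepsilon^2)$, where $\widetilde O$ hides logarithmic factors. For SCO, Feldman (2016) proved an $\Omega(d/\varepsilon)$ lower bound for ERM, and $d/\varepsilon$ turned out to be the correct dimension-dependent term (Zhang et al., 2017; Carmon et al., 2024). These upper bounds use the fact that $g$ is a gradient. To our knowledge, it has remained open whether equilibria need $d/\varepsilon$ or $d/\varepsilon^2$ samples in high dimension. We answer this question. Table 1 summarizes the results.

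**Table 1.** Bounds for the worst empirical solution, with all scale parameters treated as constants. The second row concerns the excess risk.

| | Random operator $g$ | Bound |
|---|---|---|
| Uniform convergence | Lipschitz on $\mathcal W$ | $\widetilde O(\sqrt{d/n})$ |
| Zhang et al. (2017); Carmon et al. (2024) | gradient of a convex function | $\widetilde O(d/n+1/\sqrt n)$ |
| Theorem 1 | monotone and Lipschitz on $\mathbb R^d$ | $\widetilde O(d/n+d^{2/5}/n^{3/5}+1/\sqrt n)$ |
| Theorem 3 | the same, with an expansion at $w_*$ | $\widetilde O(d/n+1/\sqrt n)$ |
| Theorem 5 | either of the two previous classes | $\Omega(d/n+1/\sqrt n)$ |
| Theorem 6 | monotone and Lipschitz on $\mathcal W$ only | $\Omega(\sqrt{d/n})$ |

- For monotone Lipschitz operators on $\mathbb R^d$ and any compact convex $\mathcal W$, the sample complexity of SAA is $\widetilde O(d/\varepsilon+d^{2/3}/\varepsilon^{5/3}+1/\varepsilon^2)$ (Theorem 1). This is optimal up to logarithms when $d\ge\varepsilon^{-2}$ or $d\le\varepsilon^{-1/2}$ (Theorem 5). Between these regimes it improves polynomially on $d/\varepsilon^2$, but we do not prove it optimal.
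- Under one more regularity condition at $w_*$, the sample complexity is $\widetilde\Theta(d/\varepsilon+1/\varepsilon^2)$ in all regimes (Theorems 3 and 5).
- For monotone equations that satisfy an error bound with condition number $\kappa$, a dimension-free $O(1/\sqrt n)$ estimation error holds once $n\ge\widetilde O(\kappa d+\kappa^{5/3}d^{2/3}+\kappa^2)$ (Theorem 4).
- If the operators are monotone only on $\mathcal W$, SAA can need $\Omega(d/\varepsilon^2)$ samples (Theorem 6). No such distinction arises in SCO.

## 2. Related Work

### 2.1 ERM for Stochastic Convex Optimization

Shalev-Shwartz et al. (2009) showed that ERM can fail in high dimension on problems that SA solves. Feldman (2016) proved lower bounds of $\Omega(d/\varepsilon)$ for ERM and $\Omega(d/\varepsilon^2)$ for uniform convergence. Zhang et al. (2017) obtained an $\widetilde O(d/n+\sqrt{F_*/n})$ excess risk for smooth nonnegative losses with minimal risk $F_*$. Carmon et al. (2024) obtained $\widetilde O(d/n+1/\sqrt n)$ without smoothness. Burla and Livni (2026) showed that even a unique empirical minimizer can overfit.

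### 2.2 SAA for Variational Inequalities and Saddle-Point Problems

The classical theory gives consistency, asymptotic distributions, and finite-sample bounds based on uniform convergence (King and Rockafellar, 1993; Shapiro et al., 2014). Dimension-free bounds are known under strong convexity-concavity or with regularization (Zhang et al., 2021), and for particular stable algorithms (Lei et al., 2021; Ozdaglar et al., 2022). They do not apply to an arbitrary empirical solution of a merely monotone problem.

### 2.3 SA for Variational Inequalities

Stochastic mirror-prox has a dimension-free $O(1/\sqrt n)$ rate for the weaker gap $\max_u\langle G(u),w-u\rangle$ (Juditsky et al., 2011). Alacaoglu (2026) obtains $\widetilde O(\varepsilon^{-2})$ oracle complexity for the natural residual of constrained problems. Our dimension-dependent lower bounds concern SAA and do not apply to such methods.

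### 2.4 Techniques

As in Zhang et al. (2017), we split the sampling error into its value at $w_*$ and a difference anchored at $w_*$. The proof of Theorem 3 also uses their covering argument. The localization step follows Bartlett et al. (2005).

For the main inequality we combine several known tools: mutual information bounds (Russo and Zou, 2016; Xu and Raginsky, 2017) and their chaining (Asadi et al., 2018), Gaussian perturbation of a test direction (Catoni and Giulini, 2017), the direct-sum argument of information complexity (Bar-Yossef et al., 2004), the method of Lepski (1990), and matrix concentration (Tropp, 2015). Lemma 8 is a version of the transportation formula for enlargements of monotone operators (Burachik et al., 1999).

## 3. Faster Rates of SAA

We state the assumptions, then the upper bounds, and then the lower bounds.

### 3.1 Assumptions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The symbols $C,c>0$ denote absolute constants that may change from line to line.

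**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $R$.

**Assumption 2.** Almost surely, $g:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz on $\mathbb R^d$. Also, $\mathrm E\|g(0)\|^2<\infty$.

Under these assumptions, population and empirical solutions exist. We fix a solution $w_*$ of (1).

**Assumption 3.** Almost surely, there is a matrix $J_g$ such that $\|g(w_*+y)-g(w_*)-J_gy\|\le H\|y\|^2$ for all $y\in\mathbb R^d$.

**Remark 1.** Assumption 2 covers every smooth convex-concave function on the whole space. It also covers the Yosida regularization of every maximal monotone operator. Assumption 3 holds if the Jacobian of $g$ is $2H$-Lipschitz. Among the upper bounds, only Theorem 3 uses it.

### 3.2 Gap Bounds

Define $\widehat{\mathrm{Gap}}$ like $\mathrm{Gap}$, with $\widehat G$ in place of $G$. Let
$$
\ell=\log(3nd),\qquad \zeta=\|\widehat G(w_*)-G(w_*)\|,\qquad\sigma^2=\mathrm E\|g(w_*)-G(w_*)\|^2 ,
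$$
so that $\mathrm E\zeta^2=\sigma^2/n$.

**Theorem 1.** *For $0<\delta<1$, define*
$$
\varphi=\ell^4\left(\frac dn+\frac{d^{2/5}}{n^{3/5}}+\frac1{\sqrt n}\right)+\sqrt{\frac{\log(1/\delta)}n}.
$$
*There is an absolute constant $C_0$ such that, under Assumptions 1 and 2, with probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$
\left\|\widehat G(w)-\widehat G(w_*)-[G(w)-G(w_*)]\right\|\le\frac{\mathrm{Gap}(w)}{2R}+C_0LR\varphi,\tag{2}
$$
*and consequently*
$$
\mathrm{Gap}(w)\le2\,\widehat{\mathrm{Gap}}(w)+2R\zeta+2C_0LR^2\varphi.\tag{3}
$$

Taking $\delta=1/8$ and applying Markov's inequality to $\zeta^2$ gives the following.

**Corollary 2.** *Under Assumptions 1 and 2, with probability at least $3/4$, every empirical solution satisfies*
$$
\mathrm{Gap}(\widehat w)=\widetilde O\left(LR^2\left(\frac dn+\frac{d^{2/5}}{n^{3/5}}\right)+\frac{LR^2+\sigma R}{\sqrt n}\right).
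$$
*For constant $L,R,\sigma$, the sample complexity of SAA is $\widetilde O(d/\varepsilon+d^{2/3}/\varepsilon^{5/3}+1/\varepsilon^2)$.*

**Remark 2.** The term $d^{2/5}/n^{3/5}$ is at most $d/n$ when $n\le d^{3/2}$, and at most $1/\sqrt n$ when $n\ge d^4$. Since (3) holds for all $w$, it also covers approximate empirical solutions, however they are computed.

The next result removes the middle term.

**Theorem 3.** *Under Assumptions 1, 2 and 3, with probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$
\mathrm{Gap}(w)\le2\,\widehat{\mathrm{Gap}}(w)+2R\zeta+C(L+HR)R^2\,\frac{d\ell+\log(1/\delta)}n+CLR^2\sqrt{\frac{\log(4d/\delta)}n}.
$$

Inequality (2) also applies to unconstrained equations.

**Theorem 4.** *Suppose Assumption 2 holds, $G(w_*)=0$, $\sigma>0$, and $\|G(w)\|\ge\mu\|w-w_*\|$ for all $w$, where $\mu>0$. Let $\kappa=L/\mu$. If $8C_0\kappa\varphi\le1$, then with probability at least $1-2\delta$, the operator $\widehat G$ has a zero, and every zero $\widehat w$ satisfies*
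$$
\|\widehat w-w_*\|\le\frac{9\sigma}{\mu\sqrt{n\delta}}.
$$

**Remark 3.** The error bound does not require strong monotonicity. For example, it holds for nonsingular bilinear games. For constant $\delta$, the condition on $n$ is met with $\widetilde O(\kappa d+\kappa^{5/3}d^{2/3}+\kappa^2)$ samples. Uniform convergence would require order $\kappa^2d$.

### 3.3 Lower Bounds

In this subsection $n\ge d\ge d_0$, where $d_0$ is an absolute constant.

**Theorem 5.** *For all $L,R>0$ and $\sigma\ge0$, there is an instance satisfying Assumptions 1, 2 and 3, with $H=L/R$ and variance at most $\sigma^2$ at $w_*$, on which, with probability at least $1/3$, some empirical solution has*
$$
\mathrm{Gap}(\widehat w)\ge c\left(\frac{LR^2d}n+\frac{LR^2+\sigma R}{\sqrt n}\right).
$$

**Theorem 6.** *There is a convex-concave saddle-point problem with $R=3$ and $\sigma=0$, whose random operator is monotone and $3$-Lipschitz on $\mathcal W$, on which, with probability at least $1/3$, some empirical solution has both gap and duality gap at least $c\sqrt{d/n}$.*

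**Remark 4.** By Theorem 6, we cannot replace $\mathbb R^d$ by $\mathcal W$ in Assumption 2. Although SAA never evaluates $g$ outside $\mathcal W$, its rate depends on whether $g$ has a monotone Lipschitz extension with a comparable constant.

**Remark 5.** Theorem 1 does not follow from plain uniform convergence. Let $g$ be the operator of Theorem 6 and $\Pi_{\mathcal W}$ the projection onto $\mathcal W$. The operator $w\mapsto g(\Pi_{\mathcal W}w)+3w$ satisfies Assumption 2 with $L=6$ and has the same sampling error on $\mathcal W$. Hence $\sup_{\mathcal W}\|\widehat G-G\|$ can be of order $\sqrt{d/n}$ under our assumptions.

## 4. Analysis

This section proves Theorems 1 and 3. Three auxiliary lemmas and the other theorems are proved in the appendices.

### 4.1 The Key Idea

We first normalize. Let $\mathcal X=(\mathcal W-w_*)/R$, which is a subset of the unit ball, and put
$$
a(x)=\frac{g(w_*+Rx)-g(w_*)}{LR},\qquad q(x,y)=\langle a(x)-a(y),x-y\rangle,\qquad\gamma(x)=\frac{\mathrm{Gap}(w_*+Rx)}{LR^2}.
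$$
Then $a$ is monotone and $1$-Lipschitz, $a(0)=0$ and $\gamma(0)=0$. Write $a_i,q_i$ for the quantities built from $g_i$, and let $A=\mathrm Ea$ and $\widehat A=\frac1n\sum_ia_i$. The definition of the gap gives
$$
\mathrm E\,q(x,y)\le\gamma(x)+\gamma(y),\qquad\forall x,y\in\mathcal X.\tag{4}
$$

If $a$ is a gradient, then $\|a(x)\|^2\le q(x,0)$, so the noise is small wherever the gap is small. This fails for equilibria. A skew-symmetric matrix has $q\equiv0$ and can still carry noise of constant size.

What survives is that a small $q$ forces $a$ to be *nearly affine*: its value at a convex combination is close to the combination of its values. For exactly linear maps, matrix concentration costs only a logarithm in $d$. We prove a version of this fact for nearly affine maps. The worst point $X$ may carry about $d$ bits of information on the noise, but its average with $m-1$ independent copies carries only about $d/m$ bits. Near-affinity lets us pass from $X$ to such averages, doubling $m$ at each step.

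### 4.2 Proof of Theorem 1

Let $\mathcal N$ be the set of points of $\frac1{nd}\mathbb Z^d$ in the unit ball, so $\log|\mathcal N|\le d\ell$. For $x$ in the unit ball, rounding each coordinate toward zero gives $[x]\in\mathcal N$ with $\|x-[x]\|\le1/n$. On the unit ball, $q$ takes values in $[0,4]$ and is $4$-Lipschitz in each argument.

The following Khintchine-type inequality is the core of the proof.

**Lemma 7.** *Let $a_1,\dots,a_n$ be fixed monotone $1$-Lipschitz maps on $\mathbb R^d$ with $a_i(0)=0$. Let $K\subseteq\mathcal N$ contain $0$, and suppose that $\sum_iq_i(x,y)\le ns^2$ for all $x,y\in K$. Let $\omega_1,\dots,\omega_n$ be independent uniform signs. Then for every power of two $M\in[1,d]$,*
$$
\mathrm E\max_{x\in K}\Big\|\sum_i\omega_ia_i(x)\Big\|\le C\ell^2\sqrt n\left(s(\sqrt d+M)+\sqrt{d/M}\right).
$$

Take $M$ to be the largest power of two not exceeding $\min\{d,(dn)^{1/5}\}$. Then
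$$
\frac{M^2}n+\sqrt{\frac d{Mn}}\le C\left(\frac{d^{2/5}}{n^{3/5}}+\frac1{\sqrt n}\right).\tag{5}
$$
For each $\rho\in\{2^j/n:0\le j\le\lceil\log_2(4n)\rceil\}$, define
$$
K_\rho=\{[x]:x\in\mathcal X,\ \gamma(x)\le\rho\},\qquad s_\rho^2=\max_{x,y\in K_\rho}\frac1n\sum_iq_i(x,y).
$$
By (4), pairs in $K_\rho$ satisfy $\mathrm Eq\le2\rho+8/n\le10\rho$. Since $q/4\in[0,1]$, we have $\mathrm Ee^{q/4}\le e^{(e-1)\mathrm Eq/4}$. Bounding a maximum of exponentials by their sum and using Jensen's inequality gives
$$
\mathrm Es_\rho^2\le20\rho+8d\ell/n.
$$
We now apply symmetrization, and then Lemma 7 conditionally on the sample:
$$
\mathrm E\max_{K_\rho}\|\widehat A-A\|\le\frac{C\ell^2}{\sqrt n}\left(\sqrt{\rho+\frac{d\ell}n}\,(\sqrt d+M)+\sqrt{\frac dM}\right)\le\frac\rho4+C\varphi .
$$
The last step uses $uv\le u^2/4+v^2$ and (5).

Replacing one sample changes the maximum by at most $2/n$. By McDiarmid's inequality and a union bound over the at most $C\ell$ values of $\rho$, with probability at least $1-\delta$,
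$$
\max_{K_\rho}\|\widehat A-A\|\le\rho/4+C\varphi\qquad\text{for all }\rho.
$$

Fix $x\in\mathcal X$. If $\gamma(x)\le4$, choose the smallest $\rho\ge\gamma(x)$, so that $\rho\le2\gamma(x)+1/n$. Passing from $[x]$ to $x$ costs at most $2/n$, and therefore
$$
\|\widehat A(x)-A(x)\|\le\gamma(x)/2+C_0\varphi.\tag{6}
$$
If $\gamma(x)>4$, then (6) holds because its left side is at most $2$. Multiplying by $LR$ gives (2). Finally,
$$
\mathrm{Gap}(w)\le\widehat{\mathrm{Gap}}(w)+R\|\widehat G(w)-G(w)\|\le\widehat{\mathrm{Gap}}(w)+R\zeta+\tfrac12\mathrm{Gap}(w)+C_0LR^2\varphi,\tag{7}
$$
which implies (3).

### 4.3 Proof of Lemma 7

We need three tools, which are proved in Appendix A. The first expresses near-affinity.

**Lemma 8.** *Let $a$ be monotone and $1$-Lipschitz on $\mathbb R^d$. Let $x,x'$ be independent draws from a finitely supported distribution with mean $\bar x$. Then*
$$
\mathrm E\,q(x,\bar x)=\tfrac12\mathrm E\,q(x,x')\qquad\text{and}\qquad\|a(\bar x)-\mathrm Ea(x)\|^2\le2\,\mathrm E\,q(x,x').
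$$

The second converts information into bounds on signed sums. Here $I$ denotes mutual information in nats.

**Lemma 9.** *Let $O$ be a random variable with $I(\omega;O)\le k$. For square-integrable real functions $\psi_i(O)$, and for $d\times d$ matrices with $\|J_i(O)\|\le1$,*
$$
\mathrm E\sum_i\omega_i\psi_i(O)\le\Big(2k\,\mathrm E\sum_i\psi_i(O)^2\Big)^{1/2},\qquad\mathrm E\Big\|\sum_i\omega_iJ_i(O)\Big\|\le\sqrt{2n(k+\log 2d)}.
$$

The third says that a symmetric statistic reveals little about any one of its arguments.

**Lemma 10.** *Let $T_1,\dots,T_m$ be i.i.d. and finitely supported. Let $Y$ be a symmetric function of them taking at most $e^h$ values. Conditionally on any event that is determined by $T_1$ and has probability at least $1/2$, we have $I(T_1;Y)\le2h/m$.*

Let $Z(x)=\sum_i\omega_ia_i(x)$. Choose $X\in K$ and a unit vector $U$, both functions of $\omega$, such that
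$$
\langle Z(X),U\rangle=\max_{x\in K}\|Z(x)\|.
$$
All observations $O$ below are generated from $(X,U)$ and fresh randomness. We call $I((X,U);O)$ the *cost* of $O$, and use three standard facts:

- The cost upper bounds $I(\omega;O)$.
- Costs are subadditive over observations that are conditionally independent given $(X,U)$.
- If $v$ is a function of $(X,U)$ with $\|v\|\le1$, and $\xi\sim N(0,I_d)$ is independent, then $v+\sqrt{m/d}\,\xi$ costs at most $d/(2m)$.

Let $P$ be the projection onto the top $r=\lceil d/M\rceil$ eigenvectors of $\mathrm E[UU^\top]$, and let $U'=U-PU$. Since $\mathrm E[UU^\top]$ has trace one,
$$
\|\mathrm E[U'U'^\top]\|\le M/d.\tag{8}
$$
So $U'$ is spread over many directions, while $PU$ lies in a fixed subspace of dimension $r$. We treat the two parts by different arguments.

**Lemma 11.** $\ \mathrm E\langle Z(X),U'\rangle\le C\ell^2\sqrt n\,\big(s(\sqrt d+M)+\sqrt{d/M}\big)$.

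**Lemma 12.** $\ \mathrm E\langle Z(X),PU\rangle\le C\ell^2\sqrt n\,\big(s\sqrt d+\sqrt{d/M}\big)$.

Adding these two bounds proves Lemma 7.

### 4.4 Proof of Lemma 11

Let $\Theta=n^2d^2$. Let $\theta_1,\theta_2,\dots$ be independent weights, each equal to $1$ with probability $1/2$ and otherwise uniform on $\{0,1/\Theta,\dots,1-1/\Theta\}$. Put $(X_1,U_1)=(X,U)$, and let $(X_l,U_l)$, $l\ge2$, be independent copies. The weights and copies are independent of each other and of $\omega$. For powers of two $m\le M$, define
$$
Y_m(\theta)=\frac1m\Big(\theta X+\sum_{l=2}^m\theta_lX_l\Big),\qquad\Psi_m=m\,\mathrm E\big\langle Z(Y_m(1))-Z(Y_m(0)),U'\big\rangle .
$$
Since $Z(0)=0$, the quantity to be bounded is $\Psi_1$.

Because $0\in K$, we have $Y_m(\theta)\in\operatorname{conv}K$ for $\theta\in[0,1]$. The variable $Y_m(\theta_1)$ is symmetric in the triples $(X_l,U_l,\theta_l)_{l\le m}$ and takes at most $(2m\Theta nd+1)^d$ values. By Lemma 10, its cost is at most $Cd\ell/m$, both conditionally on $\theta_1=1$ and conditionally on $\theta_1<1$.

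**Passing from $m$ to $2m$.** For $m<M$, let $Y'=\frac1m\sum_{l=m+1}^{2m}\theta_lX_l$ and
$$
D_i(y,y')=m\left[a_i(y)+a_i(y')-2a_i\Big(\frac{y+y'}2\Big)\right].
$$
Since $Y_{2m}(\theta)=(Y_m(\theta)+Y')/2$,
$$
\Psi_m-\Psi_{2m}=\mathrm E\sum_i\omega_i\langle D_i(Y_m(1),Y'),U'\rangle-\mathrm E\sum_i\omega_i\langle D_i(Y_m(0),Y'),U'\rangle.\tag{9}
$$

For any distribution on $K$, Lemma 8 gives $\sum_i\|a_i(\bar x)-\mathrm Ea_i(x)\|^2\le2ns^2$. Apply this to distributions with means $y$ and $y'$, and to their equal mixture. The terms $\mathrm Ea_i(x)$ cancel in $D_i$, so the triangle inequality yields
$$
\sum_i\|D_i(y,y')\|^2\le32nm^2s^2,\qquad\forall y,y'\in\operatorname{conv}K.\tag{10}
$$
The pair $(Y_m(0),Y')$ is independent of $\omega$, and $\|U'\|\le1$. Hence the second expectation in (9) has absolute value at most $\sqrt{32n}\,ms$.

For the first expectation, we use the symmetry of the copies. Write $U_l'=U_l-PU_l$. Then
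$$
\begin{aligned}
\mathrm E\sum_i\langle D_i(Y_m(1),Y'),U'\rangle^2
&\le2\,\mathrm E\sum_i\langle D_i(Y_m(\theta_1),Y'),U'_1\rangle^2\\
&=2\,\mathrm E\sum_i\frac1m\sum_{l=1}^m\langle D_i(Y_m(\theta_1),Y'),U'_l\rangle^2\\
&\le64nm^2s^2\ \mathrm E\Big\|\frac1m\sum_{l=1}^mU_l'U_l'^\top\Big\|\\
&\le Cnm^2s^2\left(\frac Md+\frac\ell m\right).
\end{aligned}\tag{11}
$$
The third line uses (10). The last line uses (8) and the matrix Chernoff bound: for independent $d\times d$ matrices $0\preceq S_l\preceq I_d$, we have $\mathrm E\|\sum_lS_l\|\le(e-1)\|\sum_l\mathrm ES_l\|+\log d$ (Tropp, 2015, Theorem 5.1.1).

Let $\widetilde U=U'+\sqrt{m/d}\,\xi$ with a fresh Gaussian $\xi$. The observation $O=(Y_m(1),Y',\widetilde U)$ costs at most $Cd\ell/m$. Put $\psi_i(O)=\langle D_i(Y_m(1),Y'),\widetilde U\rangle$. The first expectation in (9) equals $\mathrm E\sum_i\omega_i\psi_i(O)$. By (10), the Gaussian noise adds at most $32nm^2s^2\cdot m/d$ to the second moment (11), which changes only the constant because $m\le M$. Lemma 9 now gives
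$$
\Psi_m-\Psi_{2m}\le C\sqrt{\frac{d\ell}m\cdot nm^2s^2\Big(\frac Md+\frac\ell m\Big)}+\sqrt{32n}\,ms\le C\ell\sqrt n\,s(\sqrt d+M).\tag{12}
$$

**The last level.** Let $\tau=1/(nd^2)$ and $\bar a_i(y)=\mathrm E_\xi\,a_i(y+\tau\xi)$, and let $J_i$ be the Jacobian of $\bar a_i$. Then $\|\bar a_i-a_i\|\le\tau\sqrt d$ and $\|J_i\|\le1$ everywhere. Also $\|J_i(y)-J_i(y')\|\le\|y-y'\|/\tau$, since the right side bounds the $L^1$ distance between the two Gaussian densities.

Split the segment from $Y_M(0)$ to $Y_M(1)$ into $\Theta$ equal steps. Taylor's formula gives
$$
\Big\|M\big[a_i(Y_M(1))-a_i(Y_M(0))\big]-\frac1\Theta\sum_{j=0}^{\Theta-1}J_i\big(Y_M(j/\Theta)\big)X\Big\|\le2M\tau\sqrt d+\frac1{\tau\Theta M}\le\frac3n .
$$
By the matrix part of Lemma 9,
$$
\Psi_M\le3+\mathrm E\Big[\Big\|\sum_i\omega_iJ_i(Y_M(\theta_1))\Big\|\ \Big|\ \theta_1<1\Big]\le C\sqrt{nd\ell/M}.
$$
Adding (12) over the $\log_2M\le C\ell$ levels completes the proof.

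### 4.5 Proof of Lemma 12

Take a $(1/n)$-net of the unit ball of the range of $P$, with at most $(3n)^r$ points. Let $V$ be the net point nearest to $PU$. Its cost is at most $2d\ell/M$. Put $B_i=\langle a_i(X),V\rangle\in[-1,1]$. Since $\|Z(X)\|\le n$,
$$
\mathrm E\langle Z(X),PU\rangle\le1+\mathrm E\sum_i\omega_iB_i.\tag{13}
$$

We claim that for each $m\le M$ there are an observation $O_m$ of cost at most $Cd\ell/m$ and estimates $\psi_{i,m}(O_m)\in[-1,1]$ such that
$$
\mathrm E\sum_i(B_i-\psi_{i,m})^2\le Cnm\,(s^2+\ell/d).\tag{14}
$$

Assume the claim, generate the $O_m$ with independent auxiliary randomness, and write
$$
B_i=(B_i-\psi_{i,1})+\sum_{m=1,2,4,\dots,M/2}(\psi_{i,m}-\psi_{i,2m})+\psi_{i,M}.
$$
The first bracket is a function of $(X,V,O_1)$, which costs at most $Cd\ell$. The bracket with index $m$ is a function of $(O_m,O_{2m})$, which costs at most $Cd\ell/m$. By Lemma 9 and (14), each bracket contributes at most $C\sqrt{n(d\ell s^2+\ell^2)}$ to (13). The last term contributes at most $C\sqrt{nd\ell/M}$. There are at most $C\ell$ brackets and $d/M\ge1$, so the lemma follows. It remains to prove the claim.

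**A base point of small cost.** Let $(X_1,U_1)=(X,U)$, and take independent copies $(X_l,U_l)$ for $2\le l\le m$. Let $c_1,\dots,c_m$ be independent and uniform on $\{1,2\}$, and set
$$
\bar Y=\frac{\sum_lc_lX_l}{\sum_lc_l}.
$$
Let $Y$ and $Y^\circ$ be the values of $\bar Y$ when $c_1$ is set to $2$ and to $1$, respectively. With $k=2+\sum_{l\ge2}c_l\le2m$,
$$
kY=X+(k-1)Y^\circ.\tag{15}
$$
The variable $\bar Y$ takes at most $(m+1)(4mnd+1)^d$ values, so $Y$ costs at most $Cd\ell/m$ by Lemma 10. Therefore
$$
O_m=(Y,V,\widetilde X),\qquad\widetilde X=X+\sqrt{m/d}\,\xi,
$$
has the required cost.

Every weight in $\bar Y$ is at least $1/(2m)$, so the identity in Lemma 8 gives $\frac1m\sum_l\sum_iq_i(X_l,\bar Y)\le ns^2$. Let $Q_i=q_i(X,Y^\circ)$. Using symmetry and then conditioning on $c_1=1$, we get
$$
\mathrm E\sum_iQ_i\le2ns^2.\tag{16}
$$

**Linear estimates.** Fix $i$ and drop it from the notation. The function $\langle a(\cdot),X-Y^\circ\rangle$ is nondecreasing along the segment from $Y^\circ$ to $X$, and its total increase is $Q$. By (15), it follows that
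$$
q(X,Y)\le Q,\qquad q(Y^\circ,Y)\le Q/k.
$$
For $t>0$, define
$$
h_t=\frac{a(Y)-a(Y+tV)}t,\qquad e_t(x)=\langle a(x)-a(Y),V\rangle-\langle h_t,x-Y\rangle .
$$
Then $\|h_t\|\le1$. Expanding $q(x,Y+tV)\ge0$ gives
$$
e_t(x)\le q(x,Y)/t+t,\qquad\forall x.\tag{17}
$$
In particular, $e_t(X)\le Q/t+t$.

For the other direction, use (15) and apply Lemma 8 to the distribution with masses $1/k$ at $X$ and $1-1/k$ at $Y^\circ$:
$$
e_t(X)+(k-1)e_t(Y^\circ)=\langle a(X)+(k-1)a(Y^\circ)-ka(Y),V\rangle\ge-2\sqrt{kQ}.
$$
By (17), $(k-1)e_t(Y^\circ)\le Q/t+kt$. Since $2\sqrt{kQ}\le Q/t+kt$ and $k\le2m$, we conclude that
$$
|e_t(X)|\le2Q/t+4mt.\tag{18}
$$

**Adapting to $Q$.** The best $t$ in (18) depends on $Q$, which is not a function of $O_m$. We use Lepski's method. For $0\le j\le\bar j=\lceil\log_2d\rceil$, define
$$
t_j=\frac{2^j}{\sqrt{md}},\qquad\beta_j=\langle a(Y),V\rangle+\langle h_{t_j},\widetilde X-Y\rangle,\qquad\mathcal I_j=[\beta_j-7mt_j,\ \beta_j+7mt_j].
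$$
These are functions of $O_m$. Take the smallest $j\le\bar j+1$ for which $[-1,1]\cap\bigcap_{j\le j'\le\bar j}\mathcal I_{j'}$ is nonempty, and let $\psi$ be the midpoint of this intersection.

Let $\nu=\max_j|\langle h_{t_j},\widetilde X-X\rangle|$, so that $\mathrm E\nu^2\le(\bar j+1)m/d$. Put $t_*=\max\{\sqrt{Q/m},\nu/m\}$. By (18), $B\in\mathcal I_j$ whenever $t_j\ge t_*$. If such an index exists, both $B$ and $\psi$ lie in the interval with the smallest such index. Hence
$$
|B-\psi|\le14m(t_0+2t_*).
$$
Otherwise $t_*>t_{\bar j}\ge1$, and the same bound follows from $|B-\psi|\le2$. Thus $(B-\psi)^2\le C(m/d+mQ+\nu^2)$. Summing over $i$ and using (16) proves (14).

### 4.6 Proof of Theorem 3

Let $\eta=HR/L$. Assumption 3 becomes $\|a(y)-J_gy\|\le\eta\|y\|^2$, and $\|J_g\|\le L$ before normalization. We rescale $J_g$ by $1/L$ in this inequality, and write $J$ for the resulting matrix, so that $\|J\|\le1$ and $\|a(y)-Jy\|\le\eta\|y\|^2$. Define $b(x)=a(x)+J^\top x$. For $\|x\|\le1$ and every $y$,
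$$
0\le q(x,y)\le q(x,0)-\langle b(x),y\rangle+(1+\eta)\|y\|^2 .
$$
Minimizing over $y$ gives $\|b(x)\|^2\le4(1+\eta)q(x,0)$. By (4),
$$
\mathrm E\|b([x])\|^2\le4(1+\eta)\big(\gamma(x)+4/n\big),\qquad\forall x\in\mathcal X.
$$

We can now apply the covering argument of Zhang et al. (2017) to $b$. It uses Lemma 2 of Smale and Zhou (2007): for i.i.d. vectors with $\|v\|\le2$, with probability at least $1-\delta'$, the empirical mean is within
$$
\frac{4\log(2/\delta')}n+\sqrt{\frac{2\,\mathrm E\|v\|^2\log(2/\delta')}n}
$$
of the true mean. Apply this at each point of $\mathcal N$ with $\delta'=\delta/(2|\mathcal N|)$. Since $b$ is $2$-Lipschitz, with probability at least $1-\delta/2$,
$$
\Big\|\frac1n\sum_ib_i(x)-\mathrm Eb(x)\Big\|\le\frac{\gamma(x)}2+C(1+\eta)\frac{d\ell+\log(1/\delta)}n,\qquad\forall x\in\mathcal X.
$$
By symmetrization and inequality (19) in Appendix A, with probability at least $1-\delta/2$, the empirical mean of $J$ is within $\sqrt{8\log(4d/\delta)/n}$ of $\mathrm EJ$. Adding the two bounds controls $\widehat A-A$, and the theorem follows as in (7).

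## 5. Conclusions and Future Work

For monotone Lipschitz operators on $\mathbb R^d$, empirical solutions generalize before the operator converges uniformly. In high dimension, $\widetilde\Theta(d/\varepsilon)$ samples are necessary and sufficient for SAA. If monotonicity holds only on the feasible set, the answer is $\widetilde\Theta(d/\varepsilon^2)$. Several questions remain.

1. Without Assumption 3, our bounds do not match for $d^{3/2}<n<d^4$. Removing the term $sM$ from Lemma 7 would close this gap.
2. Our lower bounds concern the worst empirical solution. We do not know whether they persist when the empirical solution is unique.
3. The analysis is Euclidean. Its extension to other norms is open.

## Appendix A. Proofs of Lemmas 8, 9 and 10

**Lemma 8.** Both sides of the identity equal $\Gamma=\mathrm E\langle a(x),x-\bar x\rangle$. Let $v=\mathrm Ea(x)-a(\bar x)$ and $y=\bar x+v/2$. Then
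$$
0\le\mathrm E\,q(x,y)=\Gamma-\tfrac12\langle v+a(\bar x)-a(y),v\rangle\le\Gamma-\tfrac14\|v\|^2 .
$$
Hence $\|v\|^2\le4\Gamma=2\,\mathrm Eq(x,x')$. The point $y$ need not be feasible, so this step uses monotonicity outside the feasible set.

**Lemma 9.** Let $\omega'$ be a copy of $\omega$ that is independent of $O$. The Donsker–Varadhan inequality gives
$$
\mathrm Ef(\omega,O)\le k+\log\mathrm Ee^{f(\omega',O)}.
$$
For the first bound, take $f=\lambda\sum_i\omega_i\psi_i-\frac{\lambda^2}2\sum_i\psi_i^2$. Then $\mathrm Ee^{f(\omega',O)}\le1$, and we optimize over $\lambda>0$.

For the second, take $f=\lambda\|\sum_i\omega_iJ_i\|$. For fixed symmetric matrices $S_i$, we have $\mathrm E\operatorname{tr}\exp(\lambda\sum_i\omega_iS_i)\le\operatorname{tr}\exp(\frac{\lambda^2}2\sum_iS_i^2)$ (Tropp, 2015, Section 4.6). Applying this to the symmetric dilations of fixed matrices with $\|J_i\|\le1$ gives
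$$
\mathrm E\exp\Big(\lambda\Big\|\sum_i\omega_iJ_i\Big\|\Big)\le2d\,e^{\lambda^2n/2}.\tag{19}
$$
Optimizing over $\lambda$ completes the proof.

**Lemma 10.** By independence, $\sum_lI(T_l;Y)\le I(T_1,\dots,T_m;Y)\le h$. By symmetry,
$$
\mathrm E\,\mathrm{KL}(P_{Y|T_1}\|P_Y)=I(T_1;Y)\le h/m.
$$
Conditioning on the event leaves the kernel $P_{Y|T_1}$ unchanged. It at most doubles the expectation on the left, because the integrand is nonnegative. Mutual information is at most the expected divergence from any fixed reference law, and we take the unconditioned $P_Y$ as the reference.

## Appendix B. Proof of Theorem 4

Let $\zeta_0=\sigma/\sqrt{n\delta}$ and $r=9\zeta_0/\mu$. Apply Theorem 1 to the ball $\mathcal W$ of radius $r$ around $w_*$, with $R=2r$. With probability at least $1-2\delta$, both (2) and $\zeta\le\zeta_0$ hold. Since $\mathrm{Gap}(w)\le R\|G(w)\|$, every boundary point $w$ satisfies
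$$
\|\widehat G(w)\|\ge\tfrac12\|G(w)\|-2C_0Lr\varphi-\zeta_0\ge\tfrac14\mu r-\zeta_0>\zeta_0.\tag{20}
$$

Let $\widehat w$ solve the empirical VI on $\mathcal W$. If $\widehat w$ were on the boundary, then $\widehat G(\widehat w)=-\lambda(\widehat w-w_*)$ for some $\lambda\ge0$. Monotonicity would give
$$
0\le\langle\widehat G(\widehat w)-\widehat G(w_*),\widehat w-w_*\rangle\le-\lambda r^2+\zeta_0r,
$$
so $\|\widehat G(\widehat w)\|=\lambda r\le\zeta_0$, contradicting (20). Thus $\widehat w$ is an interior point and a zero of $\widehat G$. The zero set of a continuous monotone map on $\mathbb R^d$ is convex. By (20) it misses the boundary, so it lies inside $\mathcal W$.

## Appendix C. Proofs of Theorems 5 and 6

The constructions with many directions adapt the packing argument of Feldman (2016). Fix $N=\lfloor e^{d/20}\rfloor$ unit vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

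**Theorem 5.** By rescaling, take $\mathcal W$ to be the unit ball, so $R=2$, $L=1$ and $H=1/2$. It suffices to give one instance for each of the three terms and use the one whose term is largest.

*The term $d/n$.* Regard the $u_j$ as vectors in $\mathbb R^d$. To draw $g$, mark each index independently with probability $p=d/(80n)$. Let $S$ be the convex hull of the unmarked vectors and the ball of radius $1/2$ around the origin. Set $g(w)=w-\Pi_S(w)$.

This is the gradient of $\frac12\operatorname{dist}(w,S)^2$, so it is monotone and $1$-Lipschitz. Also $\|g(y)\|\le(\|y\|-1/2)_+\le\|y\|^2/2$, so Assumption 3 holds at $w_*=0$.

If $j$ is marked, then $\langle u_j,\cdot\rangle\le1/2$ on $S$. Since $0\in S$, we get $\langle g(u_j),u_j\rangle\ge\operatorname{dist}(u_j,S)^2\ge1/4$. If $j$ is unmarked, then $g(u_j)=0$. Hence $\mathrm{Gap}(u_j)\ge p/4$ for every $j$. Independently over $j$, an index is unmarked in all $n$ samples with probability $(1-p)^n\ge e^{-d/40}$. For large $d_0$, such an index exists with probability at least $1/3$, and then $\widehat G(u_j)=0$.

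*The term $1/\sqrt n$.* Use three coordinates $(x,y)\in\mathbb R^2\times\mathbb R$. Let $\alpha=1/(8\sqrt n)$, let $\omega$ be a uniform sign, and put
$$
v=(\alpha,\omega/2),\qquad g(x,y)=(yv,-\langle v,x\rangle).
$$
This operator is linear and skew-symmetric with norm at most $1$, and $w_*=0$. Let $\bar\omega$ be the empirical mean of the signs. By the central limit theorem, $|\bar\omega|\ge2\alpha$ with probability at least $1/3$ for large $n$. On this event, a unit vector $x$ orthogonal to $(\alpha,\bar\omega/2)$ has $|x_1|\ge1/\sqrt2$. Then $\widehat G(x,0)=0$, while $\mathrm{Gap}(x,0)=\alpha|x_1|\ge\alpha/\sqrt2$.

*The term $\sigma/\sqrt n$.* Take the constant operator $g=\sigma(\omega+\alpha)e_1$, with the same $\alpha$. For large $n$, we have $\bar\omega+\alpha<0$ with probability at least $1/3$. Then $e_1$ is an empirical solution with gap $2\sigma\alpha$.

**Theorem 6.** Let $\mathcal W$ be the product of the unit ball of $\mathbb R^{d-1}$ and $[0,1]$. Let $z_1,\dots,z_N$ be independent uniform bits, let $\alpha=c\sqrt{d/n}$, and define
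$$
h(x)=\sum_jz_j\big(\langle u_j,x\rangle-7/8\big)_+^2,\qquad\beta=\frac{1/2-\alpha}{64},\qquad f(x,y)=y\,(h(x)-\beta).
$$
Since $\|u_j+u_k\|\le\sqrt3<7/4$ for $j\ne k$, at most one summand of $h$ is nonzero at any point of the ball. There, $h$ is convex and $2$-smooth, with $\|\nabla h\|\le1/4$. So $f$ is convex-concave on $\mathcal W$, and
$$
g(x,y)=\big(y\nabla h(x),\ \beta-h(x)\big)
$$
is monotone and $3$-Lipschitz on $\mathcal W$. The point $w_*=(0,0)$ solves (1), and $g(w_*)=(0,\beta)$ is deterministic.

We have $h(u_j)=z_j/64$. Hence $(u_j,0)$ has population gap and duality gap $\alpha/64$. It is an empirical solution whenever the empirical mean of $z_j$ is at most $1/2-\alpha$. By the reverse Chernoff bound, for $\alpha\le1/8$ this event has probability at least $c_1e^{-n\alpha^2/c_1}$, where $c_1>0$ is an absolute constant. For small enough $c$, this is at least $c_1e^{-d/40}$. The events are independent over $j$, so for large $d_0$ at least one of them occurs with probability at least $1/3$.
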